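\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts, amssymb, mathtools}

\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Bang--Bang Optimal Vaccination in Metapopulation Epidemics\\ with Slow Migration: A Sharp Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies optimal vaccination in a metapopulation with migration, limited vaccination capacity and weekly shipments. The cost, force of infection and disease progression are linear. Without migration, Moschen and Aronna proved that a positive force of infection makes optimal controls bang--bang with at most one switch per week, and they left the case of migration open. We prove that, if susceptibles migrate more slowly than an explicit bound, this structure holds wherever the force of infection exceeds the emigration rate times the odds of later infection. Infected individuals may migrate at any rate. The criterion is sharp: if it is relaxed by any constant factor, there are open sets of SIR models with arbitrarily slow migration in which every optimal control has a singular arc and switches infinitely often. For supercritical SIR models, the bound on the migration rate is exponentially small in the horizon and optimal up to a constant factor.
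\end{abstract}

\section{Introduction}

A vaccination campaign must decide where and when to use a limited stock. Timing is simple if each region can work at full capacity from the arrival of a shipment until its share is used. Migration puts this rule in doubt, since a person vaccinated early may leave the region before the epidemic reaches it. This paper gives conditions under which the rule remains optimal, and shows what can happen when they fail.

For one closed population, early vaccination at the maximal rate is a classical optimum \cite{behncke,hansen}. Recent single-population results treat hospital constraints \cite{dellarossa} and minimum-time objectives with state-dependent rates \cite{park}. For SIR models with several groups and no migration, comparison arguments show that it is best to vaccinate early \cite{penn,almeida}. Singular vaccination controls appear in single-population models with demography when the cost is charged on the per-capita vaccination rate \cite{ledzewicz,machado}. Here the cost is charged per dose.

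The closest work is that of Moschen and Aronna \cite{ma}. They consider any number of groups and disease stages, with linear force of infection, progression and cost. If the force of infection is positive, their Theorems~1 and~2 exclude singular arcs and show that each group switches at most once per week, from full capacity to zero. Their Remark~1 leaves open the extension to migration of susceptibles, and reports simulations with linear migration in which the structure persists.

Our contributions are the following.
\begin{itemize}
\item We extend both theorems of \cite{ma} to slow, monotone and possibly nonlinear migration of susceptibles, with linear migration of the other classes at any rate (Theorem~\ref{th:main}). Positivity of the force of infection $f_i$ is replaced by
\[
f_i(t)>q_i\Bigl(e^{\int_t^Tf_i}-1\Bigr),
\]
where $q_i$ bounds the emigration rate and $T$ is the horizon. Without migration this is the result of \cite{ma}.
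\item For SIR models with local transmission and immobile infectives, we obtain the same structure at every rate of linear migration, under a bound on the outbreak size (Theorem~\ref{th:local}).
\item We show that the unrestricted extension is false. At every positive migration rate there are six-group SIR models in which every optimal control has a singular arc and infinitely many switches, stably under perturbation (Theorem~\ref{th:singular}). These examples show that the constant $1$ in front of $q_i$ is optimal.
\item For supercritical SIR models, our bound on the migration rate is optimal up to a factor independent of the horizon (Theorem~\ref{th:slow}).
\end{itemize}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:nec} gives the optimality conditions. Section~\ref{sec:main} proves the structure theorems, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} lists what remains open. The lemmas are proved in the Appendix.

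\noindent{\it Notation.} Vector inequalities are componentwise, $e_1$ is the first coordinate vector, and $*$ is convolution on $[0,\infty)$. A dot denotes $d/dt$. A prime denotes $d/d\tau$, where $\tau=T-t$ is the remaining time. A matrix is Metzler if its off-diagonal entries are non-negative. By \emph{comparison} we mean that $\xi'\ge\mathcal A(\tau)\xi$ and $\xi(0)\ge0$ imply $\xi\ge0$ when $\mathcal A$ is bounded and Metzler.

\section{Epidemic Model with Migration}\label{sec:model}

There are $K$ groups with initial sizes $n_i>0$. Group $i$ contains $S_i$ susceptibles, and $X_i\in\R^d$ counts its members in the $d$ disease stages. It receives $v_i$ doses per unit time. The dynamics are
\begin{equation}\label{eq:state}
\begin{aligned}
\dot S_i&=-S_if_i(X)+Q_i(S)-v_i,\\
\dot X_i&=S_if_i(X)e_1+GX_i+\sum_{j\ne i}(M_{ji}X_j-M_{ij}X_i),
\end{aligned}
\end{equation}
with $S_i(0)>0$, $X_i(0)\ge0$ and $S_i(0)+|X_i(0)|_1\le n_i$. Let $V(t)=\sum_i\int_0^tv_i$. For $c_v>0$ and $c\in\R^d_{\ge0}$, the cost is
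\[
J[v]=c_vV(T)+\sum_i\int_0^Tc^\top X_i\,dt .
\]
The following hypotheses are in force throughout.

\begin{assumption}\label{as:model}
\begin{enumerate}
\item[(a)] $f_i(X)=\sum_j\beta_{ij}^\top X_j$ with $\beta_{ij}\in\R^d_{\ge0}$.
\item[(b)] $G$ is Metzler with non-positive column sums, and $\kappa(\tau)\coloneqq c^\top e^{G\tau}e_1$ is not identically zero.
\item[(c)] The matrices $M_{ij}$ are diagonal and non-negative.
\item[(d)] $Q$ is $C^1$, $Q(0)=0$ and $\sum_iQ_i\equiv0$. There are $q_{ij}\ge0$ and $\nu\in(0,1]$ such that, for $S\ge0$,
\[
\nu q_{ij}\le\partial Q_j/\partial S_i\le q_{ij}\qquad(i\ne j).
\]
\end{enumerate}
\end{assumption}

We set $q_{ii}=0$. \emph{Linear migration} is the case $Q_i=\sum_j(q_{ji}S_j-q_{ij}S_i)$, with $\nu=1$. The \emph{SIR model} is the case $d=1$, $G=-\gamma<0$, with the removed class omitted. We measure the migration of susceptibles by
\[
q_i\coloneqq\sum_jq_{ij},\qquad
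q\coloneqq\max_i\max\Bigl\{q_i,\ \frac1{n_i}\sum_jn_jq_{ji}\Bigr\}.
\]

Given capacities $\bar v_i>0$ and a cumulative supply $D:[0,T]\to\R_{\ge0}$, let $\mathcal V$ be the convex set of measurable controls with $0\le v_i\le\bar v_i$ and $V\le D$. A control in $\mathcal V$ is \emph{admissible} if every $S_i$ stays positive on $[0,T]$. The problem is to minimize $J$ over admissible controls. A \emph{week} is any open interval on which $D$ is constant, which covers both discrete and smoothed shipments.

\begin{remark}\label{rem:source}
The problem of \cite{ma} is the case $Q=0$, $M=0$, with $S_i=n_is^{(i)}$, $X_i=n_ix^{(i)}$ and $v_i=u_iS_i$. Their requirement that $u_i$ be bounded corresponds to $S_i>0$ on $[0,T]$, and their hypotheses imply (a) and (b).
\end{remark}

\begin{proposition}\label{pr:basic}
Admissible trajectories satisfy $X\ge0$ and
\begin{equation}\label{eq:bounds}
S_i\le n_ie^{qT},\qquad Q_i(S)\le qn_ie^{qT}.
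\end{equation}
If every $v\in\mathcal V$ is admissible, as happens for small capacities, an optimal control exists.
\end{proposition}

\begin{proof}
While $S>0$, comparison gives $X\ge0$. The total population does not increase, so the state is bounded. Integrating the Jacobian of $Q$ along the segment from $0$ to $S$ gives $-qS_i\le Q_i(S)\le\sum_jq_{ji}S_j$. Gronwall's inequality for $\max_iS_i/n_i$ then gives \eqref{eq:bounds}. Also $\dot S_i\ge-CS_i-\bar v_i$ with $C$ independent of $v$, so small capacities keep $S$ positive.

The set $\mathcal V$ is weak-$*$ compact. Since $v$ enters \eqref{eq:state} additively, weak-$*$ convergence of controls implies uniform convergence of states. Hence $J$ attains its minimum.
\end{proof}

\section{Necessary Conditions for Optimality}\label{sec:nec}

Fix an admissible control. Write $f_i$ for $f_i(X(t))$, and put $\ell_{ij}=(\partial Q_j/\partial S_i)(S(t))$ for $j\ne i$ and $\ell_{ii}=0$. The adjoint variables $p_i\in\R$ and $y_i\in\R^d$ vanish at $t=T$ and solve
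\begin{equation}\label{eq:adj}
\begin{aligned}
p_i'&=f_iz_i+\sum_j\ell_{ij}(p_j-p_i),\\
y_i'&=c+G^\top y_i+\sum_{j\ne i}M_{ij}(y_j-y_i)+\sum_jS_jz_j\beta_{ji},
\end{aligned}
\end{equation}
where $a_i\coloneqq e_1^\top y_i$ and $z_i\coloneqq a_i-p_i$. Thus $p_i$ is the shadow price of a susceptible, and $a_i$ that of a newly infected individual.

\begin{proposition}\label{pr:first}
If $v$ is optimal, then for all $\tilde v\in\mathcal V$,
\begin{equation}\label{eq:vi}
\sum_i\int_0^T(c_v-p_i)(\tilde v_i-v_i)\,dt\ge0 .
\end{equation}
In particular, if $D\ge T\sum_i\bar v_i$, then $v_i=\bar v_i$ a.e.\ on $\{p_i>c_v\}$ and $v_i=0$ a.e.\ on $\{p_i<c_v\}$.
\end{proposition}

\begin{proof}
Each $S_i$ has a positive minimum, so $v+\theta(\tilde v-v)$ is admissible for small $\theta\ge0$. Let $(\delta S,\delta X)$ be the derivative of the state at $\theta=0$. By \eqref{eq:adj}, the time derivative of $\sum_i(p_i\delta S_i+y_i^\top\delta X_i)$ is $-\sum_i[c^\top\delta X_i+p_i(\tilde v_i-v_i)]$. The first sum vanishes at $0$ and at $T$. Therefore the left side of \eqref{eq:vi} is the derivative of the cost at $\theta=0$.
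\end{proof}

\section{Main Results}\label{sec:main}

Define $b\in\R^d$ and the function $A$ by
\[
b_k=e^{qT}\max_i\sum_jn_j(\beta_{ji})_k,
\]
\[
A(\tau)=\int_0^\tau c^\top e^{(G+e_1b^\top)u}e_1\,du .
\]
The number $b_k$ bounds the rate at which one individual in stage $k$ infects others. The quantity $A(\tau)$ is the cost generated by one infection within time $\tau$ at these rates.

\begin{assumption}[Slow migration]\label{as:slow}
We have $e^{qT}\le1+\nu$, and $2qA(\tau)\le\kappa(\tau)$ for $0\le\tau\le T$.
\end{assumption}

\begin{remark}\label{rem:slow}
This assumption does not involve $M$, $X(0)$, $c_v$, the capacities or the supply, and it holds for all small $q$. To see this, set $\bar\gamma=\max_k|G_{kk}|$, $\alpha(\tau)=\int_0^\tau\kappa$ and $h(\tau)=b^\top e^{G\tau}e_1\le|b|_\infty$. The function $e^{\bar\gamma\tau}\kappa(\tau)$ is a nonzero power series with non-negative coefficients. So $\kappa(\tau)>0$ for $\tau>0$, and
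\begin{equation}\label{eq:renewal}
\alpha(\tau)\le\tau e^{\bar\gamma\tau}\kappa(\tau),\qquad A=\alpha+h*A,
\end{equation}
the identity being variation of constants. Gronwall's inequality gives $A\le Te^{(\bar\gamma+|b|_\infty)T}\kappa$.

For the SIR model with linear migration and $b>\gamma$, both functions are explicit, and Assumption~\ref{as:slow} holds if
\begin{equation}\label{eq:sir}
q\le\tfrac12(b-\gamma)e^{-bT}.
\end{equation}
This is restrictive on long horizons. With $b=0.35$ and $\gamma=1/7$ per day, the bound is about $8\cdot10^{-4}$ per day for $T=14$ and $6\cdot10^{-6}$ for $T=28$. Theorem~\ref{th:slow} shows that the exponential decay cannot be avoided.
\end{remark}

Let $\Lambda_i(t)=\int_t^Tf_i$. Then $e^{\Lambda_i(t)}-1$ is the odds that a susceptible who remains unvaccinated in group $i$ is infected between $t$ and $T$. The key estimate is the following.

\begin{lemma}\label{le:price}
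Under Assumption~\ref{as:slow}, along any admissible trajectory, for every $i$ and $t<T$ we have $z_i>0$ and
\[
-\dot p_i\ \ge\ z_i\bigl[f_i-q_i(e^{\Lambda_i}-1)\bigr].
\]
\end{lemma}

\begin{proof}
Given in the Appendix.
\end{proof}

\begin{theorem}[Structure under migration]\label{th:main}
Let Assumption~\ref{as:slow} hold and let $v$ be optimal. Let $W=(t_-,t_+)$ be a week and $i$ a group such that
\begin{equation}\label{eq:odds}
f_i(t)>q_i\bigl(e^{\Lambda_i(t)}-1\bigr)
\end{equation}
for a.e.\ $t\in W$. Then there is $t_i^*\in[t_-,t_+]$ such that, a.e.,
\begin{equation}\label{eq:form}
v_i(t)=\begin{cases}\bar v_i,&t_-<t<t_i^*,\\0,&t_i^*<t<t_+.\end{cases}
\end{equation}
In particular, $v_i$ has no singular arc in $W$. If $V(t)=D(t)$ for some $t\in W$, then $t_i^*\le t$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:price}, $p_i$ is strictly decreasing on $\overline W$. We conclude by a standard rearrangement. Put $t_i^*=t_-+\bar v_i^{-1}\int_Wv_i$. Let $\tilde v$ agree with $v$, except that $\tilde v_i$ is given by \eqref{eq:form} on $W$. Then $\tilde V=V$ outside $W$, and $\tilde V\le V(t_+)\le D$ in $W$. So $\tilde v\in\mathcal V$. Since $\int_W(\tilde v_i-v_i)=0$, inequality \eqref{eq:vi} reads
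\[
\int_W\bigl(p_i(t_i^*)-p_i(t)\bigr)\bigl(\tilde v_i(t)-v_i(t)\bigr)\,dt\ge0 .
\]
The integrand is non-positive, and its first factor vanishes only at $t_i^*$. Hence $v_i=\tilde v_i$ a.e. Finally, if $V(t)=D(t)$, then $V$ is constant on $(t,t_+)$, which forces $t_i^*\le t$.
\end{proof}

For $q=0$, Assumption~\ref{as:slow} is automatic and \eqref{eq:odds} says $f_i>0$. So Theorem~\ref{th:main} contains \cite[Ths.~1 and~2]{ma}. Like that positivity hypothesis, \eqref{eq:odds} refers to the trajectory, but it can be guaranteed from the data.

\begin{corollary}\label{co:data}
Let $\Gamma=\max_{i,k}\bigl(|G_{kk}|+\sum_{j\ne i}(M_{ij})_{kk}\bigr)$ and $\bar f=(\sum_ln_l)\max_{i,j}|\beta_{ij}|_\infty$. Suppose that Assumption~\ref{as:slow} holds and that
\[
q_i(e^{\bar fT}-1)<e^{-\Gamma T}f_i(X(0))\quad\text{for all }i .
\]
Then every optimal control has the form \eqref{eq:form} in every group and week, whatever the price $c_v$, the capacities and the supply.
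\end{corollary}

\begin{proof}
We have $X(t)\ge e^{-\Gamma t}X(0)$ and $f_i\le\bar f$, so \eqref{eq:odds} holds on $[0,T]$.
\end{proof}

When transmission is local, a cancellation allows migration at any speed.

\begin{theorem}[Arbitrary migration rates]\label{th:local}
Consider the SIR model with linear migration, $M=0$, $f_i=\beta_{ii}X_i$ and $f_i(X(0))>0$ for all $i$. Let $v$ be optimal, put $\bar\Lambda(t)=\int_t^T\max_if_i$, and suppose that
\begin{equation}\label{eq:size}
\gamma\int_0^T\bigl(1-e^{-\bar\Lambda(t)}\bigr)\,dt\le1 .
\end{equation}
Then $v$ has the form \eqref{eq:form} in every group and week.
\end{theorem}

\begin{proof}
Here $f_i>0$, $f_i'=(\gamma-\beta_{ii}S_i)f_i$ and $a_i'=c-\gamma a_i+\beta_{ii}S_iz_i$. Let $\pi_i=p_i'$. The terms containing $S_i$ cancel in $(f_iz_i)'$, and differentiating \eqref{eq:adj} gives
\[
\pi_i'=f_i(c-\gamma p_i-\pi_i)+\sum_jq_{ij}(\pi_j-\pi_i),
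\]
with $\pi=0$ at $\tau=0$. Let $[0,\tau_0]$ be the largest interval on which $\gamma p_i\le c$ for all $i$. There, comparison gives $\pi\ge0$, hence $p\ge0$, and then $\pi_i\le c(1-e^{-\bar\Lambda})$. Integrating and using \eqref{eq:size}, we get $\gamma p_i<c$ whenever $\tau\le\tau_0$ and $\tau<T$. Thus $\tau_0=T$, and the source term $f_i(c-\gamma p_i)$ is positive for $\tau<T$. So $\pi_i>0$ for $\tau>0$, and the rearrangement in the proof of Theorem~\ref{th:main} applies.
\end{proof}

Condition \eqref{eq:size} always holds if $\gamma T\le1$. For any $T$, it holds when $X(0)$ is small, uniformly in the migration rates, because $\dot X_i\le\beta_{ii}(\sum_ln_l)X_i$.

\section{Sharpness Examples}\label{sec:ex}

The examples are SIR models with six groups and linear migration. The supply $D>T\sum_i\bar v_i$ is constant, so it never binds and smoothing plays no role. In the statements, time is measured in days.

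\begin{theorem}[Singular arcs and chattering]\label{th:singular}
Let $\gamma,T,q>0$ and
\[
\rho=\max\bigl\{0,\ e^{-qT}\bigl(1-10/(\gamma T)\bigr)\bigr\}.
\]
There is a model with these values of $\gamma,T,q$, with $M=0$ and $b=4\gamma e^{qT}$, in which optimal controls exist and each of them has the following properties.
\begin{enumerate}
\item[(a)] $f_i>\rho\,q_i(e^{\Lambda_i}-1)$ on $[0,T]$ for every $i$.
\item[(b)] $0<v_1<\bar v_1$ a.e.\ on an interval $(t_a,t_b)$ with $0<t_a<t_b<7$.
\item[(c)] Every left neighborhood of $t_a$ contains an interval on which $v_1=0$ a.e.\ and one on which $v_1=\bar v_1$ a.e.
\end{enumerate}
Existence and (a)--(c) persist under all small changes of the $\beta_{ij}\ge0$, the $q_{ij}\ge0$, the initial state, the capacities and $c_v$.
\end{theorem}

Thus both theorems of \cite{ma} can fail at any positive migration rate, even though $f_i>0$. The initial state and group sizes depend on $q$, as Corollary~\ref{co:data} requires. Taking $\gamma T$ large and then $q$ small makes $\rho$ arbitrarily close to $1$ while \eqref{eq:sir} holds. So Theorem~\ref{th:main} becomes false if the right side of \eqref{eq:odds} is multiplied by any constant less than $1$.

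For the proofs, choose units with $\gamma=c=1$ and put
\begin{gather*}
S_i=n_is_i,\quad X_i=\varepsilon x_i,\quad p_i=\varepsilon P_i,\quad c_v=\varepsilon\mu,\\
\omega_i=1/n_i,\quad\beta_{ij}=\omega_iB_{ij},\quad F_i=\textstyle\sum_jB_{ij}x_j .
\end{gather*}
Then $J/\varepsilon=\mu V(T)+\sum_i\int_0^Tx_i$, $z_i=a_i-\varepsilon P_i$, and
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot s_i&=\omega_i(-\varepsilon s_iF_i+Q_i-v_i),\\
\dot x_i&=s_iF_i-x_i+\textstyle\sum_{j\ne i}(M_{ji}x_j-M_{ij}x_i),\\
-\dot P_i&=\omega_iF_iz_i+\textstyle\sum_jq_{ij}(P_j-P_i),\\
-\dot a_i&=1-a_i+\textstyle\sum_js_jB_{ji}z_j+\sum_{j\ne i}M_{ij}(a_j-a_i).
\end{aligned}
\end{equation}
In both examples this system extends continuously to $\varepsilon=0$. So does inequality (a) after division by $\varepsilon\omega_i$, with limit $F_i>\rho q_i\int_t^TF_i$.

We use the following \emph{stability property}. Suppose that, at some parameter value, all controls keep $s>0$. As in Proposition~\ref{pr:basic}, the cost and the solution $\zeta=(s,x,P,a)\in C([0,T])$ depend continuously on the parameters and on the controls $v_i/\bar v_i$, which range over a weak-$*$ compact set. Hence optimal controls exist for nearby parameters, and their limit points are optimal. Any open condition on $\zeta$ and the parameters that holds for all optimal processes therefore persists under small changes of the parameters.

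The first example reduces at $\varepsilon=0$ to the next problem.

\begin{lemma}\label{le:ref}
Let $\mu=1/q$ and $\bar v=1/(4T)$. Minimize $\int_0^T(\mu v+F)$ over $0\le v\le\bar v$, where the state and adjoint equations are
\begin{equation}\label{eq:ref}
\begin{aligned}
\dot r&=-q(r+\tfrac12)-v,&\dot F&=rF+\sigma(t),\\
-\dot P&=Fa-qP,&-\dot a&=1+ra,
\end{aligned}
\end{equation}
with $P(T)=a(T)=0$. For every small $t_1>0$, there are a cubic $\sigma$ with positive coefficients and initial values with $F(0)>0$ and $|r(0)+\frac12|<\frac18$ for which the following holds. The minimizer is unique. On $[0,t_1)$ it is continuous, $0<v<\bar v$ and $P=\mu$. Moreover, $F>\rho q\int_0^TF$ on $[0,T]$.
\end{lemma}

To carry the singular arc over to $\varepsilon>0$, we show that a small switching function must vanish exactly. Such vanishing is familiar from Fuller's phenomenon \cite{zelikin} and from fourth-order variational problems \cite{bernis,brunovsky}. Our proof is an energy argument in the spirit of \cite{bernis}.

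\begin{lemma}\label{le:core}
For $k_1,k_2>0$ there is $\eta>0$ with the following property. If $\phi\in W^{4,\infty}(-L,L)$ satisfies
\begin{equation}\label{eq:core}
\phi\,\phi^{(4)}\le-k_1|\phi|,\qquad|\phi^{(4)}|\le k_2\quad\text{a.e.},
\end{equation}
and $|\phi|\le\eta L^4$, then $\phi(0)=0$.
\end{lemma}

We now prove Theorem~\ref{th:singular}.

\begin{proof}
\emph{Step 1: the model.} Take $n_1=1$, $n_k=1/\varepsilon$ for $k\ge2$, $\mu=1/q$ and $\bar v_i=1/(4T)$. The nonzero rates are
\begin{gather*}
q_{12}=q,\quad q_{21}=\varepsilon q,\quad B_{11}=B_{12}=1,\\
B_{k-1,k}=B_{kk}=2\quad(3\le k\le6).
\end{gather*}
For $0<\varepsilon\le1$ they give the stated $q$ and $b$. We have $\omega_1Q_1=q(s_2-s_1)$ and $\omega_2Q_2=\varepsilon q(s_1-s_2)$. Let $s_k(0)=\frac12$ for $k\ge2$.

At $\varepsilon=0$ and for $k\ge2$, we get $s_k\equiv\frac12$ and $P_k\equiv0$. The control $v_k$ only adds cost, so it vanishes at an optimum. Also $\dot x_2=x_3-x_2$, $\dot x_k=x_{k+1}$ for $k=3,4,5$, and $\dot x_6=0$. Positive initial values thus make $\sigma\coloneqq x_3$ any cubic with positive coefficients. The variables $r=s_1-1$, $F=x_1+x_2$, $P=P_1$ and $a=a_1$ solve \eqref{eq:ref}, and the cost is that of Lemma~\ref{le:ref} up to a constant.

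Choose the data from that lemma, with $x_1(0)=x_2(0)=F(0)/2$ and $t_1$ shorter than seven days. At $\varepsilon=0$, all controls then keep $s_1>\frac18$.

\emph{Step 2: the switching function.} Consider \eqref{eq:scaled} with $M=0$, arbitrary other parameters, and $v_k=0$ for $k\ge2$. Let $\mathcal F$ be its polynomial vector field for $v=0$. Put $\Phi_0=P_1-\mu$, $\Phi_{m+1}=\nabla\Phi_m\cdot\mathcal F$ and $\phi(t)=\Phi_0(\zeta(t))$.

Neither $\Phi_0$ nor $\Phi_1$ involves $s_1$. In $\Phi_2$ it can enter only through $\dot F_1z_1+F_1\dot a_1$, where its coefficient is $B_{11}F_1z_1-F_1B_{11}z_1=0$. Hence $\phi^{(m)}=\Phi_m(\zeta)$ for $m\le3$, and
\[
\phi^{(4)}=\Phi_4-Nv_1,\qquad N\coloneqq\partial\Phi_3/\partial s_1 .
\]
For the model of Step 1 at $\varepsilon=0$,
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_2&=q\Phi_1+F-\sigma a,\\
\Phi_3&=q\Phi_2+r(F+\sigma a)+2\sigma-\dot\sigma a ,
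\end{aligned}
\end{equation}
so $N=F+\sigma a>0$. Along the minimizer, $\phi=0$ and thus $\Phi_4=Nv_1$ on $[0,t_1)$.

\emph{Step 3: open conditions.} There are therefore $k_1,k_2>0$ such that the minimizer satisfies (a) in its limit form, together with
\begin{enumerate}
\item[(i)] $P_k<\mu$ on $[0,T]$ for $k\ge2$;
\item[(ii)] on $[0,t_1/2]$, both $\Phi_4$ and $N\bar v_1-\Phi_4$ lie in $(k_1,k_2)$, and $|\phi|<\eta(t_1/8)^4$, with $\eta$ from Lemma~\ref{le:core}.
\end{enumerate}
By \eqref{eq:Phi}, the equalities $\Phi_1=\Phi_2=\Phi_3=0$ imply $r=\dot\sigma/(2\sigma)-\sigma/F$. At $t=0$ this is a relation among the initial data, and it is destroyed if we change $s_1(0)$ alone. After a small such change, by stability, every optimal process satisfies (a), (i), (ii) and
\begin{enumerate}
\item[(iii)] $(\Phi_1,\Phi_2,\Phi_3)\ne0$ at $t=0$.
\end{enumerate}
Now fix a small $\varepsilon>0$. By stability, the four conditions hold for this model and for all models near it.

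\emph{Step 4: conclusion.} Take an optimal process of such a model. By Proposition~\ref{pr:first} and (i), $v_k=0$ for $k\ge2$. By the same proposition and (ii), $\phi$ satisfies \eqref{eq:core} on $[0,t_1/2]$. Lemma~\ref{le:core} with $L=t_1/8$ gives $\phi=0$ on $[t_1/8,t_b]$, where $t_b=3t_1/8$. Let $t_a$ be the least time with $\phi=0$ on $[t_a,t_b]$. On this interval $v_1=\Phi_4/N\in(0,\bar v_1)$, and $t_a>0$ by (iii). This proves (b).

For (c) we use the classical obstruction to junctions with singular arcs of even order \cite{mcdanell}. Suppose that $\phi\ge0$ in a left neighborhood of $t_a$. Then $\phi^{(4)}\le0$ a.e.\ there, by \eqref{eq:core} and because $\phi^{(4)}=0$ a.e.\ on $\{\phi=0\}$. Taylor's formula gives
\[
\phi(t)=\tfrac16\int_t^{t_a}(u-t)^3\phi^{(4)}(u)\,du\le0 .
\]
So $\phi$ vanishes there, contradicting the choice of $t_a$. The case $\phi\le0$ is symmetric. Thus $\phi$ takes both signs in every left neighborhood of $t_a$, which proves (c).
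\end{proof}

It remains to test Assumption~\ref{as:slow}. Fix $\beta>\gamma$ and let $b=\beta e^{qT}$. For large $T$, \eqref{eq:sir} holds whenever $q\le\frac13(\beta-\gamma)e^{-\beta T}$. At a constant multiple of this rate, the conclusion of Theorem~\ref{th:main} can fail.

\begin{theorem}[Sharpness of the rate]\label{th:slow}
For $\beta>\gamma>0$ there is $\Theta>0$ with the following property. For all large $T$, there is a model with $q=\Theta e^{-\beta T}$, $b=\beta e^{qT}$ and $M\ne0$ in which optimal controls exist. Each satisfies \eqref{eq:odds} for $i=1$ on $[0,T]$, yet $v_1=0$ near $t=0$ and $v_1=\bar v_1$ on a later subinterval of $(0,7)$.
\end{theorem}

\begin{proof}
In \eqref{eq:scaled} take $n_i=1$, $\lambda>1$ and the nonzero rates
\begin{gather*}
q_{14}=q_{52}=q,\qquad M_{45}=M_{56}=\lambda-1,\\
B_{15}=B_{21}=B_{32}=B_{33}=\beta .
\end{gather*}
First let $\varepsilon=0$, $v=0$, $s_2(0)=0$, and $s_i(0)=1$ for $i\ne2$. Let $x_4(0)=1/(\lambda-1)$, $x_5(0)=\xi$, and $x_i(0)=1$ otherwise. With $\delta=\beta-1>0$, we find $P_4=0$ and
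\begin{gather*}
F_1=\beta(\xi+t)e^{-\lambda t},\qquad s_2=1-e^{-qt},\\
a_2=a_3=(e^{\delta(T-t)}-1)/\delta,\\
a_1(t)=1-e^{t-T}+\beta\int_t^Te^{t-u}s_2(u)a_2(u)\,du .
\end{gather*}
For $q=\Theta e^{-\beta T}$ and $T\to\infty$, it follows that
\[
e^T(a_1(t)-1)\to-e^t+\frac{\Theta}{\delta\beta}(1+\beta t)e^{-\delta t},
\]
and the left side is bounded in modulus by $Ce^t$.

Choose $\xi>0$ so that $F_1(0)=q\int_0^TF_1$; then $\xi=O(q)$. Since $\dot P_1=qP_1-F_1a_1$,
\[
\dot P_1(0)=q\int_0^TF_1(t)\bigl(e^{-qt}a_1(t)-a_1(0)\bigr)\,dt .
\]
As $qe^T\to0$ and $\lambda>1$, dominated convergence shows that $e^T\dot P_1(0)/(q\beta)$ tends to
\[
\frac1{\lambda^2}-\frac1{(\lambda-1)^2}
+\frac{\Theta}{\delta\beta}\Bigl[\frac{\lambda+\delta+2\beta}{(\lambda+\delta)^3}-\frac1{\lambda^2}\Bigr].
\]
The bracket is $2\lambda^{-3}+O(\lambda^{-4})$. Fix $\lambda$ so that it is positive, and then $\Theta$ so that the limit is positive. For large $T$ we obtain $\dot P_1(0)>0$.

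Increase $\xi$ slightly, so that also $F_1(0)>q\int_0^TF_1$. The ratio
\[
\frac1{F_1(t)}\int_t^TF_1=\int_0^{T-t}\Bigl(1+\frac u{\xi+t}\Bigr)e^{-\lambda u}\,du
\]
decreases in $t$, so $F_1>q\int_t^TF_1$ on $[0,T]$. Choose a small $t_0>0$ and $\mu$ with $0<P_1(0)<\mu<P_1(t_0)$.

Finally, move each $s_i(0)$ slightly into $(0,1)$, and then take $\varepsilon$ and the capacities positive and small. All controls are admissible, and their processes are uniformly close to the one above. Thus \eqref{eq:odds} for $i=1$ and $P_1(0)<\mu<P_1(t_0)$ hold for every control. Propositions~\ref{pr:basic} and~\ref{pr:first} finish the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

Under slow monotone migration of susceptibles, the weekly one-switch rule holds wherever the force of infection exceeds the emigration rate times the odds of later infection. When this is so in all groups and weeks, the problem reduces to choosing switching times. The constant in the criterion cannot be lowered, and for supercritical SIR models the permitted migration rate has the correct order in the horizon. These are worst-case statements: a particular model may keep the structure outside our conditions. Theorem~\ref{th:local} gives one class in which fast migration does no harm. Finding such classes with transmission between groups remains open, as does the treatment of non-monotone migration.

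\section*{APPENDIX}
\section*{Proofs of Auxiliary Results}

We first prove Lemma~\ref{le:price}. Reversing time and differentiating the equation for $y$ is the method of \cite[Lemma~1]{ma}. With migration the resulting system is no longer cooperative, and we control the defect through the corrected derivative $\psi_i$ below.

\begin{proof}
All functions are written in terms of $\tau$. Put $\ell_i=\sum_j\ell_{ij}\le q_i$, $w_i=S_iz_i$ and
\[
\psi_i\coloneqq a_i'-\sum_j\ell_{ij}p_j ,
\]
which is continuous. From \eqref{eq:state} and \eqref{eq:adj},
\begin{align}
z_i'&=\psi_i-f_iz_i+\ell_ip_i,\label{eq:z}\\
p_i'&=f_iz_i+\textstyle\sum_j\ell_{ij}p_j-\ell_ip_i,\label{eq:p}\\
w_i'&=S_i\psi_i+v_iz_i+S_i\ell_ip_i-Q_i(S)z_i .\label{eq:w}
\end{align}
Define the Metzler operator $(\mathcal Ay)_i=G^\top y_i+\sum_{j\ne i}M_{ij}(y_j-y_i)$. On vectors with equal blocks it acts as $G^\top$. Differentiating \eqref{eq:adj} gives
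\begin{equation}\label{eq:y2}
y_i''=(\mathcal Ay')_i+\sum_jw_j'\beta_{ji},\qquad y_i'(0)=c .
\end{equation}
Without the last sum, the solution would have $a_i'=\kappa$.

\emph{Step 1: $\psi>0$ for small $\tau>0$.} Let $\Psi(\tau)=\int_0^\tau\max_i|\psi_i|$, and let $C$ denote constants. Equations \eqref{eq:z} and \eqref{eq:p} give $|z|+|p|\le C\Psi$, so $|w'|\le C(\Psi'+\Psi)$ by \eqref{eq:w}. Variation of constants in \eqref{eq:y2} then yields $|\psi_i-\kappa|\le C\Psi$. In particular $\Psi'\le\kappa+C\Psi$, so $\Psi\le C\alpha\le C\tau\kappa$ by \eqref{eq:renewal}. Hence $\psi_i\ge(1-C\tau)\kappa$.

\emph{Step 2: $\psi>0$ on $(0,T]$.} Let $[0,\tau_0]$ be the largest interval on which $\psi\ge0$. Step 1 gives $\tau_0>0$, and we work on this interval. Comparison in \eqref{eq:z}--\eqref{eq:p} gives $z,p\ge0$, so $z_j\le a_j$.

By \eqref{eq:bounds}, $\sum_jS_j\beta_{ji}\le b$. Let $Y'=c+G^\top Y+be_1^\top Y$ with $Y(0)=0$. Then $(Y,\dots,Y)$ is a supersolution, and $y$ a subsolution, of the cooperative system obtained by replacing $z_j$ with $a_j$ in the equation for $y$. Since $e_1^\top Y=A$,
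\[
0\le z_i,\,p_i\le a_i\le A .
\]
Now \eqref{eq:w} and \eqref{eq:bounds} give $w_j'\ge-qn_je^{qT}A$. So the last sum in \eqref{eq:y2} is at least $-qAb$, and comparison gives
\[
a_i'\ge\kappa-q\,h*A=\kappa-q(A-\alpha).
\]
Therefore $\psi_i\ge\kappa-2qA+q\alpha$. This is positive on $(0,\tau_0]$: use Assumption~\ref{as:slow} if $q>0$, and $\kappa>0$ if $q=0$. By continuity $\tau_0=T$.

\emph{Step 3: the estimate.} Let $R_i=\int_0^\tau\sum_j\ell_{ij}p_j$. By \eqref{eq:z}, $(e^{\Lambda_i}z_i)'\ge e^{\Lambda_i}\psi_i\ge\psi_i$. Thus $e^{\Lambda_i}z_i\ge a_i-R_i>0$ for $\tau>0$. Hence $z_i>0$ and
\[
p_i=a_i-z_i\le(e^{\Lambda_i}-1)z_i+R_i .
\]
By \eqref{eq:p}, $p_j'\ge-qp_j$, so $p_j(u)\le e^{q(\tau-u)}p_j(\tau)$ for $u\le\tau$. Using $e^{qT}-1\le\nu$, we get
\[
q_iR_i\le(e^{qT}-1)\sum_jq_{ij}p_j\le\sum_j\ell_{ij}p_j .
\]
Inserting the last two displays and $\ell_i\le q_i$ in \eqref{eq:p} gives $p_i'\ge z_i[f_i-q_i(e^{\Lambda_i}-1)]$.
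\end{proof}

Next we prove Lemma~\ref{le:ref}. The convexity used first is a scalar instance of a known property of positive systems with controlled diagonal \cite{colaneri}.

\begin{proof}
The map $v\mapsto r$ is affine and injective, and
\[
F(t)=F(0)e^{\int_0^tr}+\int_0^t\sigma(u)e^{\int_u^tr}\,du .
\]
So the cost is strictly convex when $F(0)>0$ and $\sigma\ge0$. Its gradient is $\mu-P$. It therefore suffices to construct a solution of \eqref{eq:ref} with the stated properties and with $v=0$, $P<\mu$ on $(t_1,T]$.

Put $a_*=2(1-e^{-(T-t)/2})$, $F_*=1/a_*$ and
\[
\sigma_*=a_*^{-2}=\tfrac14\sum_{m\ge0}(m+1)e^{-m(T-t)/2}.
\]
On $[0,T)$ we have $-\dot a_*=1-a_*/2$ and $\dot F_*=\sigma_*-F_*/2$, and all derivatives of $\sigma_*$ are positive. For $t_1\in[0,T)$, let $\Pi$ be the cubic Taylor polynomial of $\sigma_*$ at $t_1$, and set $\sigma=\Pi+\theta(t-t_1)^3$.

\emph{The final arc.} On $[t_1,T]$ take $v=0$, $r=-\frac12$, $a=a_*$ and $F(t_1)=F_*(t_1)$. The number
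\[
P(t_1)=\int_{t_1}^Te^{-q(t-t_1)}Fa_*\,dt
\]
is affine and strictly increasing in $\theta$. For $\theta=0$ we have $\sigma\le\sigma_*$, so $Fa_*\le1$ and $P(t_1)<1/q$. Hence a unique $\theta>0$, continuous in $t_1$, gives $P(t_1)=\mu$.

The quotient $(\sigma_*-\Pi)/(t-t_1)^3$ increases from zero. So $\sigma-\sigma_*$ is initially positive and changes sign at most once on $(t_1,T)$. The same holds for $Fa_*-1=a_*(F-F_*)$, because $e^{t/2}(F-F_*)$ vanishes at $t_1$ and has derivative $e^{t/2}(\sigma-\sigma_*)$. Now
\[
\frac d{dt}\bigl[e^{-qt}(P-\mu)\bigr]=-e^{-qt}(Fa_*-1).
\]
The function in brackets starts at zero, decreases, and then possibly increases to the negative value $-e^{-qT}\mu$. Thus $P<\mu$ on $(t_1,T]$.

\emph{The singular arc.} The coefficients of $\sigma$ are positive for $t_1=0$, hence for small $t_1$. On $[0,t_1]$ define
\begin{gather*}
F=\sigma^{1/2},\quad a=\sigma^{-1/2},\quad P=\mu,\\
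r=\frac{\dot\sigma}{2\sigma}-\sigma^{1/2},\quad v=-\dot r-q(r+\tfrac12).
\end{gather*}
Substitution verifies \eqref{eq:ref}. With $\sigma_*$ in place of $\sigma$, these formulas give $F_*$, $a_*$ and $r\equiv-\frac12$. At $t_1$, the functions $\sigma$ and $\sigma_*$ agree to second order, and their third derivatives differ by $6\theta$. So the two arcs join continuously, $v(t_1)=0$, and the left derivative of $v$ at $t_1$ is $-3\theta/\sigma(t_1)<0$. The formulas for $r$, $v$ and $\dot v$ are jointly continuous in $(t,t_1)$ near $(0,0)$. For small $t_1$ it follows that $0<v<\bar v$ on $[0,t_1)$ and $|r(0)+\frac12|<\frac18$.

\emph{The lower bound on $F$.} By continuity it suffices to treat $t_1=0$. Then $F$ is increasing, since $\dot F(0)=\dot F_*(0)>0$ and $\ddot F+\dot F/2=\dot\sigma>0$. Also
\[
F(t)=F(0)e^{-t/2}+t\int_0^1e^{-t(1-u)/2}\sigma(tu)\,du,
\]
so $t^{-4}F(t)$ is non-increasing. This gives $F(T)\le\frac5T\int_0^TF$. From $qP(0)=1$ we obtain
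\begin{align*}
\tfrac12&\ge qe^{-qT}\int_0^TF\,\bigl(1-e^{-(T-t)/2}\bigr)\,dt\\
&\ge qe^{-qT}\Bigl(\int_0^TF-2F(T)\Bigr)\\
&\ge qe^{-qT}\Bigl(1-\frac{10}T\Bigr)\int_0^TF .
\end{align*}
Since $F\ge F(0)=1/a_*(0)>\frac12$, the bound follows.
\end{proof}

Finally we prove Lemma~\ref{le:core}.

\begin{proof}
Conditions \eqref{eq:core} are invariant under $\phi\mapsto L^{-4}\phi(L\,\cdot)$. It suffices to show that, for a small $\eta\le1$, the bound $|\phi|\le\eta$ on $[-1,1]$ implies $m\coloneqq\max_{|t|\le1/2}|\phi|\le\eta/16$. Iteration then gives $|\phi(0)|\le16^{-n}\eta L^4$ for all $n$.

Constants below depend only on $k_1,k_2$. The Landau--Kolmogorov inequality $\|\dot\phi\|_\infty\le C(\|\phi\|_\infty/u+u^3\|\phi^{(4)}\|_\infty)$ holds for $0<u\le1$. With $u=\eta^{1/4}$ it gives $|\dot\phi|\le C_0\eta^{3/4}$, and we may take $C_0\ge2$.

Let $\chi\ge0$ be a fixed smooth function, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Integration by parts gives
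\[
\int\chi\phi\phi^{(4)}=\int\chi\ddot\phi^2-2\int\ddot\chi\dot\phi^2+\tfrac12\int\chi^{(4)}\phi^2 .
\]
With \eqref{eq:core}, this yields $\int_{-1/2}^{1/2}|\phi|\le C\eta^{3/2}$. On the other hand, $m/(C_0\eta^{3/4})\le\frac12$, so the bound on $\dot\phi$ shows that the same integral is at least $m^2/(2C_0\eta^{3/4})$. Hence $m\le C\eta^{9/8}$, which is at most $\eta/16$ for small $\eta$.
\end{proof}

\end{document}
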